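# Localizing Fast Rates in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction under $N$ objectives that must be met on every time window of width $\tau$. Kaur, Gibbs and Jordan (2026) guarantee cumulative error $O(\sqrt{\tau\log(N\tau)})$ on each window, which is the local counterpart of the worst-case global rate. We show that faster global rates can be localized as well. Suppose the problem is tame, for instance given by finite formulas, and that error $O(n^\alpha)$ is attainable on all prefixes of $n$ rounds. Then error $\tau^{1/(3-2\alpha)+o(1)}$ is attainable on every window, regardless of the horizon. This is a polynomial improvement whenever $\alpha<1/2$. The exponent is optimal, and the statement is false without tameness. Our method is a mirror-descent scheme that, with a suitable regularizer, is within a factor of two of the optimal local error on every problem. For multiaccuracy over groups with a squared-error objective, an explicit version attains the optimal order $\tau^{1/3}$.

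## 1 Introduction

A deployed forecaster is usually judged on several criteria, and over weeks rather than over its lifetime. An electricity forecast that was too low all winter is not redeemed by being too high all summer. Online multi-objective learning (Lee et al., 2022) handles many criteria without distributional assumptions, but its standard guarantee counts errors from the first round. Kaur, Gibbs and Jordan (2026) made that guarantee local by learning the weights on the objectives with Fixed Share.

Their theorem gives every problem the same square-root rate in the worst case. Yet many problems can be solved much faster globally, and it is natural to ask how much of this speed survives on windows. Restarting a fast global learner is not enough. Such a learner may build up credit on a one-sided objective, such as regret to a baseline, and spend it later. A window can contain the spending and none of the credit.

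In this work, we determine how much survives. Under a mild regularity condition, every polynomial gain over the square-root rate yields a polynomial gain on all windows, and we find the exact worst-case relation between the two exponents.

### 1.1 Peek at results

Let $G(n)$ be the best error attainable on all prefixes of $n$ rounds. With learning rate $n^{-1/2}$, the theorem of Kaur et al. bounds the average error on an interval $I$ by the left-hand expression below. Our main result, Theorem 3, gives the right-hand one for every $\xi>0$:
$$
\frac{3}{\sqrt n}+\frac{\sqrt n\log(Nn)}{|I|}
\qquad\longrightarrow\qquad
\frac{2(G(n)+1)}{n}+\frac{Cn^{1/2+\xi}}{|I|}.
$$
Thus the worst-case global rate $n^{-1/2}$ is replaced by the optimal global rate of the problem at hand. The table lists our bounds on the cumulative error over windows of width $\tau$. The earlier bound is $O(\sqrt{\tau\log(N\tau)})$ in every row.

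| Problem | Local error | Optimality |
|---|---|---|
| Arbitrary | at most $3\sqrt{\tau\log(N+1)}$ | method is within a factor 2 on each problem |
| Tame, $G(n)=O(n^\alpha)$ | $\tau^{1/(3-2\alpha)+o(1)}$ | exponent is sharp; tameness is needed |
| Multiaccuracy on $m$ disjoint groups, with squared error | $O(m\tau^{1/3})$ | sharp in $\tau$ |

### 1.2 Related work

The closest work is Kaur et al. (2026), which builds on Lee et al. (2022) and Herbster and Warmuth (1998). Its weight learner can be replaced by a strongly adaptive one (Daniely et al., 2015; Jun et al., 2017). Recent interval guarantees refine the logarithmic factors (Aggarwal, 2026) or adapt to the observed data (Xie et al., 2026; Noarov and Roth, 2026). Used as weight learners, such methods still give worst-case bounds of order at least $\sqrt\tau$. Faster interval rates are known for special objectives, notably regret under exp-concave losses (Hazan and Seshadhri, 2009).

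Multi-objective learning is a form of approachability (Blackwell, 1956). Fast global rates are studied by Perchet and Mannor (2013) and Shimkin (2016). Dann et al. (2024) show that the usual reduction to regret minimization can lose the optimal rate, and Hu et al. (2026) obtain sharp global trade-offs between calibration and excess loss. We know of no earlier general conversion of a problem's own global rate into a local one.

Several of our tools are borrowed:

- Interval bounds for mirror descent and the shifted entropy appear in Cesa-Bianchi et al. (2012) and Buchbinder et al. (2012).
- Choosing actions to minimize the mirror-descent bound follows Lattimore and Szepesvári (2020). Theorem 2 is in the spirit of Srebro et al. (2011).
- The main proof uses touching paraboloids (Crandall et al., 1992), compositions of differences of convex functions (Hartman, 1959), and Yomdin–Gromov parametrization as developed by Pila and Wilkie (2006).
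- The trade-off in Section 4 parallels the power–delay law of Berry and Gallager (2002).

### 1.3 Preliminaries

In round $t$ the learner sees $x_t\in\mathcal X$, chooses an action $a_t\in\mathcal A$, and then sees $y_t\in\mathcal Y$. The $N\ge2$ objectives form a vector $\ell^{(t)}=\ell(a_t,x_t,y_t)\in[-1,1]^N$. An action is a prediction or a distribution over predictions. In the second case $\ell$ is the expected loss, as in Kaur et al. Baseline forecasts are part of $x_t$, and the data sequence is arbitrary.

We write $\Delta$ for the probability simplex in $\mathbb R^N$. Vector inequalities are coordinatewise.

**Assumption 1.** For every $x\in\mathcal X$:

1. For all $a,a'$ and $\theta\in[0,1]$, some $a''$ satisfies $\ell(a'',x,y)\le\theta\ell(a,x,y)+(1-\theta)\ell(a',x,y)$ for all $y$.
2. For all $q\in\Delta$, $\inf_a\sup_y q^\top\ell(a,x,y)\le0$.

The first part holds when predictions may be randomized or the objectives are convex. The second is what Kaur et al. derive from their consistency assumption in their Lemma 2. So their setting is covered.

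**Definition 1 (Global and local error).** The global error $G(n)$ is the infimum of all $B\ge0$ for which some strategy guarantees $\max_i\sum_{t\in I}\ell^{(t)}_i\le B$ on every prefix $I=[1,s]$ with $s\le n$. The local error $W(\tau)$ is defined in the same way, with $I$ ranging over all intervals of length at most $\tau$ in an infinite run.

**Definition 2 (Tame problem).** A problem is tame if $\mathcal A,\mathcal X,\mathcal Y$ are subsets of Euclidean spaces and they and $\ell$ are definable in an o-minimal expansion of the real field.

By Wilkie (1996), this includes everything written with finitely many arithmetic operations, comparisons, exponentials and logarithms. Examples are bin and group indicators, squared and logistic losses, and fixed ReLU or sigmoid networks. Randomization is covered when there are finitely many predictions. It is also covered when there are finitely many labels, since $N|\mathcal Y|+1$ atoms then suffice by Carathéodory's theorem. Tameness places no restriction on how the data evolve.

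## 2 Methods

### 2.1 Multi-objective learning with Fixed Share

The method of Kaur et al. keeps weights $q^{(t)}\in\Delta$, plays the minimax action for $q^{(t)\top}\ell$, and updates the weights by Fixed Share.

**Theorem 1 (Kaur et al., 2026, Theorem 2).** *For $\eta\le1$, $\gamma\le1/2$ and every interval $I$,*
$$
\max_i\frac1{|I|}\sum_{t\in I}\ell_i^{(t)}\le\frac{\eta}{|I|}\sum_{t\in I}q^{(t)\top}(\ell^{(t)})^2+\frac{\log(N/\gamma)+2\gamma|I|}{\eta|I|}.\tag{1}
$$

The proof uses only that the weighted loss is nonpositive. For many weights the learner can make it strictly negative, and the weights then need not move as cautiously.

### 2.2 Learning with a problem-dependent regularizer

A *regularizer* is a convex $C^1$ function $R$ on a neighborhood of $\Delta$ in its affine hull. For any $C^1$ function $F$, write $D_F(q',q)=F(q')-F(q)-\nabla F(q)^\top(q'-q)$. Define
$$
\Psi_R(q,v)=\max_{q'\in\Delta}\{q'^\top v-D_R(q',q)\}.
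$$

**Algorithm 1.** Let $q^{(1)}$ minimize $R$ on $\Delta$. For $t=1,2,\dots$:

1. Observe $x_t$ and play $a_t$ minimizing $\sup_y\Psi_R(q^{(t)},\ell(a,x_t,y))$.
2. Observe $y_t$ and let $q^{(t+1)}$ attain the maximum in $\Psi_R(q^{(t)},\ell^{(t)})$.

If the minimum in step 1 is not attained, we solve it to within $2^{-t}\delta$. This adds an arbitrarily small $\delta$ to all cumulative bounds, which we suppress.

Three numbers describe a regularizer. Its *radius* is $\operatorname{rad}(R)=\max_{q,q'\in\Delta}D_R(q',q)$. Its *oscillation* is $\operatorname{osc}(R)=\max_\Delta R-\min_\Delta R$. Its *leak* is
$$
\operatorname{leak}(R)=\max\Big\{0,\ \sup_{q,x}\inf_a\sup_y\Psi_R(q,\ell(a,x,y))\Big\}.
$$

## 3 Theory

Assumption 1 is in force throughout, and proofs are in Appendix A. The first lemma turns a regularizer into a guarantee.

**Lemma 1.** *With the weights of Algorithm 1 and arbitrary actions, every interval $I$ satisfies*
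$$
\max_i\sum_{t\in I}\ell_i^{(t)}\le\operatorname{rad}(R)+\sum_{t\in I}\Psi_R(q^{(t)},\ell^{(t)}).
$$
*If $I$ is a prefix, $\operatorname{rad}(R)$ may be replaced by $\operatorname{osc}(R)$. With the actions of Algorithm 1, the last sum is at most $|I|\operatorname{leak}(R)$.*

The second lemma turns a bounded invariant set into a regularizer.

**Lemma 2.** *Let $\mathcal K_0$ be a nonempty subset of an axis-parallel cube of side $B$ in $\mathbb R^N$, with closed convex hull $\mathcal K$, and let $\epsilon\ge0$. Suppose that for all $S\in\mathcal K_0$ and $x$ there is an action $a$ such that, for every $y$, some $S'\in\mathcal K$ satisfies*
$$
S'\ge S+\ell(a,x,y)-\epsilon\mathbf 1 .
$$
*Then for every $\delta>0$ some regularizer has radius at most $B+\delta$ and leak at most $\epsilon+\delta$.*

Together they show that little is lost by restricting attention to Algorithm 1.

**Theorem 2.** *For every problem and every $\tau\ge1$,*
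$$
W(\tau)\le\inf_R\{\operatorname{rad}(R)+\tau\operatorname{leak}(R)\}\le\min\Big\{2W(\tau),\ 3\sqrt{\tau\log(N+1)}\Big\}.
$$

The proof also recovers (1) from Lemma 1. We now state the main result.

**Theorem 3.** *Consider a tame problem and let $\xi>0$. There is a constant $C$, depending only on the problem and $\xi$, with the following property. For every $n\ge1$, Algorithm 1 with a suitable regularizer guarantees, on every interval $I$,*
$$
\max_i\frac1{|I|}\sum_{t\in I}\ell_i^{(t)}\le\frac{2(G(n)+1)}n+\frac{Cn^{1/2+\xi}}{|I|}.\tag{2}
$$
*In particular, if $G(n)=O(n^\alpha)$ with $0\le\alpha\le1/2$, then $W(\tau)=O(\tau^{1/(3-2\alpha)+\xi})$.*

For example, polylogarithmic global error gives average local error $\tau^{-2/3+o(1)}$, and global error $n^{1/4}$ gives $\tau^{-3/5+o(1)}$.

The proof covers most of the simplex by a few curved boxes. On any such box, however thin, a regularizer of radius about $1/\sigma$ confines each weight update to a $\sigma$ fraction of every side. The global strategy shows that such updates add only about $G(n)\sigma^2$ to the leak, except on a thin subset of the box. Tameness lets us cover that subset by thinner boxes and repeat. Taking $\sigma\approx n^{-1/2}$ gives (2).

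The exponent cannot be improved, and tameness cannot be dropped.

**Theorem 4.**

1. *For every $\alpha\in(0,1/2)$ there is a tame problem with two objectives such that $G(n)=O(n^\alpha)$ and $W(\tau)=\Omega(\tau^{1/(3-2\alpha)})$.*
2. *There is a problem with three objectives, necessarily not tame, such that $G(n)=O(n^{2/5})$ and $W(\tau)=\Theta(\sqrt\tau)$.*

## 4 Applications to Mean Estimation

### 4.1 Multiaccurate mean estimation

Let predictions, labels and baseline forecasts $\tilde p$ lie in $[0,1]$. Let $\mathcal F$ be a finite class of functions $\mathcal X\to[0,1]$. We combine the objective $\ell_{\rm pred}=(y-p)^2-(y-\tilde p)^2$ with one of two families.

- **Two-sided.** The objectives are $\pm f(x)(y-p)$, and the vector $(f(x))_{f\in\mathcal F}$ takes at most $m$ nonzero values. This covers $m$ disjoint groups, as in both real-data experiments of Kaur et al.
- **One-sided.** The objectives are $f(x)(y-p)$, for any class with $|\mathcal F|=m$. These forbid systematic under-prediction.

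In both cases the regularizer is explicit and the factor $\tau^\xi$ is not needed.

**Corollary 1.** *In both settings, Algorithm 1 with the regularizer (8) makes deterministic predictions with average error $O(m\tau^{-2/3})$ on every interval of length $\tau$. If some covariate has $\tilde p=1/2$ and $f(x)=1$ for some $f\in\mathcal F$, then $W(\tau)=\Omega(\tau^{1/3})$. In the one-sided setting, $G(n)=O(m\log(en))$.*

The one-sided problem therefore shows that the exponent $1/3$ at the endpoint $\alpha\to0$ of Theorem 3 is sharp. The proof gives a closed-form prediction with the same guarantee, so each round requires one convex program for the weights.

### 4.2 Significance of the fixed width

No strongly adaptive method can match the two-sided guarantee over long horizons. Repeat the covariate of Corollary 1 with fair binary labels, and let $p_t$ be the mean prediction. Suppose $|\sum_{t\in I}(y_t-p_t)|\le\sqrt\tau/4$ whenever $|I|=\tau$.

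The sum $\sum_I(y_t-\frac12)$ has $L^2$ norm $\sqrt\tau/2$, so $\sum_I(p_t-\frac12)$ has $L^2$ norm at least $\sqrt\tau/4$. By Cauchy–Schwarz,
$$
\mathbb E\sum_I\ell_{\rm pred}^{(t)}\ge\mathbb E\sum_I(p_t-\tfrac12)^2\ge\tfrac1{16}.
$$
Hence any method with total prediction error $o(T)$ has worst-case multiaccuracy error above $\sqrt\tau/4$ on some window, once $T$ is large.

## 5 Discussion

For tame problems, global error $n^\alpha$ implies local error $\tau^{1/(3-2\alpha)+o(1)}$, and no better exponent holds in general. The constant in Theorem 3 depends on the problem, and we do not claim that the general regularizers of Theorems 2 and 3 can be computed efficiently. It remains open whether $n^\xi$ can be replaced by a polylogarithmic factor. Our results are theoretical, and an empirical comparison of (8) with Fixed Share would be a useful next step.

## Appendix A: Proofs

We use two scalar bounds. First, let $\phi(t)=\eta^{-1}(t+\gamma)\log(t+\gamma)$ and $|\eta z|\le1$. Maximizing over $t'$ gives
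$$
z(t'-t)-D_\phi(t',t)\le\eta^{-1}(t+\gamma)(e^{\eta z}-1-\eta z)\le\eta(t+\gamma)z^2.\tag{3}
$$
Second, let $\phi$ be convex and $C^1$, with $\phi''\ge\lambda$ almost everywhere within distance $|z|/\lambda$ of $t$. Then
$$
z(t'-t)-D_\phi(t',t)\le z^2/(2\lambda)\quad\text{for all }t',\tag{4}
$$
because the left side is concave in $t'$ and has a maximizer within that distance.

### A.1 Proof of Lemma 1

The function $F(q)=q^\top\ell^{(t)}-D_R(q,q^{(t)})$ is maximized on $\Delta$ at $q^{(t+1)}$, and $F+R$ is affine. First-order optimality gives $F(e_i)\le F(q^{(t+1)})-D_R(e_i,q^{(t+1)})$ at each vertex $e_i$. That is,
$$
\ell_i^{(t)}\le\Psi_R(q^{(t)},\ell^{(t)})+D_R(e_i,q^{(t)})-D_R(e_i,q^{(t+1)}).
$$
Sum over $I$. For prefixes, optimality of $q^{(1)}$ gives $D_R(e_i,q^{(1)})\le R(e_i)-R(q^{(1)})$. The last claim is the definition of the leak. ∎

### A.2 Proof of Lemma 2

Translate so that $\mathcal K\subseteq[0,B]^N$, and fix $\delta'>0$. By Assumption 1(1), the hypothesis extends to the convex hull of $\mathcal K_0$. It therefore holds on $\mathcal K$ with $\epsilon+\delta'$ in place of $\epsilon$. Set
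$$
R(q)=\max_{S\in\mathcal K}\{q^\top S-\delta'\|S\|_2^2\}.
$$
This function is convex and $C^1$, and its gradient at $q$ is the unique maximizer $S$. Hence
$$
D_R(q',q)=R(q')-q'^\top S+\delta'\|S\|_2^2\le B+\delta'NB^2 .
$$
Given $x$, take the action supplied for $S$. For each $y$, the corresponding $S'$ gives
$$
D_R(q',q)\ge q'^\top(S'-S)-\delta'NB^2\ge q'^\top\ell(a,x,y)-\epsilon-\delta'(1+NB^2).
$$
Choose $\delta'=\delta/(1+NB^2)$. ∎

### A.3 Proof of Theorem 2

The first inequality is Lemma 1.

For the factor two, take $B>W(\tau)$ and a strategy with local error at most $B$. On any interval $I$, each objective totals at most $B\lceil|I|/\tau\rceil\le B+B|I|/\tau$. Define
$$
Q_0=0,\qquad Q_t=\big(Q_{t-1}+\ell^{(t)}-(B/\tau)\mathbf 1\big)_+ .\tag{5}
$$
Coordinate $i$ of $Q_t$ is the largest sum of $\ell_i^{(s)}-B/\tau$ over a possibly empty interval ending at $t$. So $Q_t\in[0,B]^N$. The set of all reachable $Q_t$ satisfies Lemma 2 with $\epsilon=B/\tau$, and the infimum is at most $2B$.

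Finally, let $R(q)=\eta^{-1}\sum_i(q_i+\gamma')\log(q_i+\gamma')$ with $\eta\le1$. Its divergence is jointly convex, so it is largest at a pair of vertices. This and (3) give
$$
\operatorname{rad}(R)=\eta^{-1}\log(1+1/\gamma'),\qquad\Psi_R(q,v)\le q^\top v+\eta\,q^\top v^2+\eta N\gamma'
$$
for $v\in[-1,1]^N$. With $\gamma'=1/N$, Assumption 1(2) gives $\operatorname{leak}(R)\le2\eta$. Take $\eta=\sqrt{\log(N+1)/(2\tau)}$, or use $R=0$ if this exceeds one. ∎

With $\gamma'=2\gamma/N$ and minimax actions, the last display and Lemma 1 imply (1).

### A.4 Proof of Theorem 3

Put $d=N-1$ and $g=G(n)+1$. Identify the affine hull of $\Delta$ with $\mathbb R^d$ by dropping the last coordinate, so that $\Delta\subseteq[0,1]^d$. Products $q^\top v$ still use all $N$ coordinates. Lipschitz constants refer to the $\ell_1$ norm on $\mathbb R^d$, so $q\mapsto q^\top v$ is 2-Lipschitz for $v\in[-1,1]^N$. Constants $c,C>0$ may change from line to line and never depend on $n$.

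Definability is preserved by first-order constructions, including suprema, boundaries and derivatives. We use three further facts. The first two are in van den Dries (1998), and the third follows from the uniform parametrization theorem of Pila and Wilkie (2006, Section 5).

- **(O1)** In a definable family of subsets of $\mathbb R$, each member is a union of at most $C$ points and intervals.
- **(O2)** The boundary of a definable set has empty interior. For each $r$, a definable function is $C^r$ near every point of its domain outside a definable set with empty interior.
- **(O3)** In a definable family of subsets of $[0,1]^j$ with empty interior, each member is covered by the images of $C$ maps from $(0,1)^{j-1}$ that are $C$-Lipschitz. Its $\delta$-neighborhood therefore has volume at most $C\delta$ for $\delta\le1$.

#### Step 1: What the global strategy provides

For a continuous map $\psi:\mathbb R^d\to\mathbb R^d$, define
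$$
V_{\psi,\sigma}(z)=\sup_x\inf_a\sup_y\max_{\|z'-z\|_\infty\le\sigma}\psi(z')^\top\ell(a,x,y).
$$

**Lemma A.1.** *Suppose that on a closed axis-parallel cube of side $h$, the map $\psi$ is a polynomial of degree at most $D$ with values in $\Delta$. If $0<\sigma\le ch$, some $z$ in the cube has $V_{\psi,\sigma}(z)\le g/n+Cg\sigma^2/h^2$. Here $c$ and $C$ depend only on $d$ and $D$.*

*Proof.* Rescale so that the cube is $[0,1]^d$. For $1\le i\le N$, let $\mu_i$ be the maximum of $\psi_i$ on the cube. By equivalence of norms on polynomials, the first and second derivatives of $\psi_i$ are at most $C\mu_i$ there.

A product of nonzero polynomials is nonzero. By compactness, the product of the $\psi_i/\mu_i$ with $\mu_i>0$ therefore has maximum at least $c$. Each factor lies in $[0,1]$ and is $C$-Lipschitz. So the cube contains a closed Euclidean ball, with center $\bar z$ and radius $c_0=c_0(d,D)$, on which $\psi_i\ge c\mu_i$ for all $i$.

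Take a strategy with global error at most $g$ and restart it every $n$ rounds. Let $\mathcal S$ be the set of vectors $\sum_{s\le t}(\ell^{(s)}-(g/n)\mathbf 1)$ over all finite histories. Then $0\in\mathcal S$, and $S\le g\mathbf 1$ for all $S\in\mathcal S$. On the ball, define
$$
H_S(z)=\psi(z)^\top S-4g\|z-\bar z\|_2^2/c_0^2,\qquad H^*=\sup_{S,z}H_S(z)\in[0,g].
$$
Choose $S$, and a maximizer $z$ of $H_S$, with $H_S(z)\ge\max\{0,H^*-g\sigma^2\}$. Then $\|z-\bar z\|_2\le c_0/2$, so $\nabla H_S(z)=0$.

Since $\psi(z)^\top S\ge0$ and $S\le g\mathbf 1$, we have $\sum_i\psi_i(z)|S_i|\le2g$. Thus $\sum_i\mu_i|S_i|\le Cg$, and $\|\nabla^2H_S\|\le Cg$ on the ball. Every $z'$ with $\|z'-z\|_\infty\le\sigma$ lies in the ball and satisfies $H_S(z')\ge H^*-Cg\sigma^2$.

Given $x$, let $a$ be the strategy's action after a history that produces $S$. For every $y$, the vector $S'=S+\ell(a,x,y)-(g/n)\mathbf 1$ lies in $\mathcal S$. Hence
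$$
\psi(z')^\top\ell(a,x,y)-g/n=H_{S'}(z')-H_S(z')\le Cg\sigma^2 .\qquad∎
$$

#### Step 2: Covering a thin set

Fix an integer $K\ge1$ and let $r=K+2$. Set $\kappa_0=1$ and $\kappa_j=r^2(\kappa_{j-1}+1)$. For an integer $b\ge2$, put $M_j=b^{\kappa_j/r}$. A *slab of type $i$* is a set
$$
\{z:\ 0\le z_i-P(z_1,\dots,z_{i-1})\le M_i^{-K}\},
$$
where $P$ is a polynomial of degree less than $r$ whose coefficients are at most $M_i^2$ in absolute value.

**Lemma A.2.** *Fix a definable family of subsets of $[0,1]^j$. For all sufficiently large $b$, every member $E$ of volume at most $b^{-\kappa_j}$ is covered by slabs of types $1,\dots,j$, with at most $M_i^i$ of type $i$.*

The exponents $\kappa_j$ do not depend on the family. Only the threshold for $b$ does.

*Proof.* We use induction on $j$. For $j=0$, the cube is a point of volume one, so $E$ is empty.

Let $j\ge1$ and $M=M_j$, so that $\operatorname{vol}(E)\le M^{-K-2}$. By (O1), the boundary points of the fibers $E_u=\{t:(u,t)\in E\}$ are listed by uniformly definable functions $f_1,\dots,f_C:[0,1]^{j-1}\to[0,1]$, padded with zeros. Let $Y$ be the set of points at which some $f_k$ is not locally $C^r$, or has a partial derivative of order at most $r$ exceeding $M$ in absolute value.

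We claim that $\operatorname{vol}(Y)\le CM^{-1/r}$. The nonsmooth points form a null set by (O2) and (O3). At any other point of $Y$, since $|f_k|\le1$, there are a partial derivative $F$ of some $f_k$, of order $0\le s<r$, and a direction $l$ with
$$
|F|\le M^{s/r},\qquad|\partial_lF|>M^{(s+1)/r}.
$$
On each line in direction $l$, the smooth points satisfying these conditions form at most $C$ points and intervals. Each interval has length at most $2M^{-1/r}$ by the mean value theorem. Fubini's theorem proves the claim.

Let $E'$ consist of those $u\in[0,1]^{j-1}$ that lie within sup-distance $1/M$ of $Y$, or whose fiber has measure above $M^{-K-1}$. These sets form a definable family, with $M$ as an additional parameter. The claim, (O3) applied to $\partial Y$, and Markov's inequality give
$$
\operatorname{vol}(E')\le CM^{-1/r}=Cb^{-\kappa_{j-1}-1}\le b^{-\kappa_{j-1}}.
$$
By induction, slabs of types below $j$ cover $E'\times[0,1]$.

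Now let $(u,t)\in E$ with $u\notin E'$. Then $|t-f_k(u)|\le M^{-K-1}$ for some $k$. A closed grid cube of side $1/M$ containing $u$ avoids $Y$. The Taylor polynomial $P$ of $f_k$ of degree $r-1$ at its center has coefficients at most $CM$, and error at most $CM^{1-r}=CM^{-K-1}$ on the cube. So $|t-P(u)|\le M^{-K}/2$ for large $b$, and $P-M^{-K}/2$ defines a slab containing $(u,t)$. There are at most $CM^{j-1}\le M^j$ such slabs. ∎

#### Step 3: Straightening a slab

Say that a $C^1$ bijection $\Phi$ of $\mathbb R^d$ has *distortion at most $A$* if:

- it preserves volume and $\Phi^{-1}$ is $A$-Lipschitz;
- for every convex, $C^1$, 1-Lipschitz $F$, there is a convex, $C^1$, $A$-Lipschitz $F^\Phi$ with $D_{F^\Phi}(s',s)\ge D_F(\Phi(s'),\Phi(s))$ for all $s,s'$.

Distortion bounds multiply under composition, and coordinate permutations have distortion one.

For widths $h_1\ge\dots\ge h_d>0$, let $F_h(s)=\sum_l\sqrt{h_l^2+s_l^2}$. This function is convex and 1-Lipschitz, and
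$$
\partial_l^2F_h(s)\ge1/(12h_l)\quad\text{when }s_l/h_l\in[-1,2].\tag{6}
$$
For each $i$, fix a semialgebraic $C^2$ function $\vartheta$ that equals one on $[0,1]^{i-1}$ and vanishes outside $[-1,2]^{i-1}$.

**Lemma A.3.** *Let $P$ define a slab of type $i$, and put $\varphi(s)=h_i\,(\vartheta P)(s_1/h_1,\dots,s_{i-1}/h_{i-1})$. For large $b$, uniformly in the widths, the shear $U(s)=s-\varphi(s)e_i$ has distortion at most $M_i^3$.*

*Proof.* For $k,l<i$ we have $h_i\le\min\{h_k,h_l\}$. Therefore
$$
|\partial_l\varphi|\le CM_i^2,\qquad|\partial_k\partial_l\varphi|\le CM_i^2/\sqrt{h_kh_l}.
$$
The shear preserves volume, and both it and its inverse are $CM_i^2$-Lipschitz. By (6) and the support of $\vartheta$, the functions $CM_i^2F_h\pm\varphi$ are convex. Hence $|D_\varphi|\le CM_i^2D_{F_h}$. For $F$ as in the definition,
$$
D_F(U(s'),U(s))=D_{F\circ U}(s',s)+\partial_iF(U(s))\,D_\varphi(s',s).
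$$
So $F^U=F\circ U+CM_i^2F_h$ satisfies the required divergence inequality. It is convex because its divergence is nonnegative, and it is $CM_i^2$-Lipschitz. Finally, $CM_i^2\le M_i^3$ for large $b$. ∎

#### Step 4: A tree of charts

Let $\omega=\xi/(2d+16)$ and fix an integer $K$ with $\omega(K-2d-2)/d\ge2+\xi$. This determines $\kappa_d$. Set
$$
b=\lceil n^{\omega/(\kappa_d+1)}\rceil,\qquad X=b^{\kappa_d+1},\qquad\sigma=X^{-2}n^{-1/2},\qquad\epsilon=\frac{3g}{2n}.
$$
Then $n^\omega\le X\le Cn^\omega$. We may assume that $n$ is large. For the finitely many remaining $n$, the entropy in A.3 with $\eta=1/n$ gives (2) after enlarging $C$.

A *chart* consists of a map $\Phi$, sorted widths $h$, a domain $\Omega\subseteq[0,1]^d$ and a number $\Pi\ge1$. Its parametrization is $\psi(z)=\Phi^{-1}(h_1z_1,\dots,h_dz_d)$. Its *bad set* is
$$
E=\{z\in\Omega:V_{\psi,\sigma}(z)\ge\epsilon\}.
$$
The root has $\Phi=\mathrm{id}$, unit widths, $\Omega=\Delta$ and $\Pi=1$. A chart is *terminal* if $\Pi\ge X$.

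For a nonterminal chart, cover $E$ by Lemma A.2, whose hypothesis we check below. Each slab, of type $i$ with polynomial $P$, gives a child as follows.

1. Replace $\Phi$ by $U\circ\Phi$, $h_i$ by $M_i^{-K}h_i$, and $\Pi$ by $M_i\Pi$.
2. As the domain, take the image of the part of $E$ in the slab under the substitution $z_i\mapsto M_i^K(z_i-P(z_1,\dots,z_{i-1}))$.
3. Permute coordinates to sort the widths.

The child parametrizes exactly the weights that come from this part of $E$. By induction, every chart has the following properties:

- $\psi(\Omega)\subseteq\Delta$, and on $\Omega$ the map $\psi$ agrees with a polynomial of degree at most $r^{\text{depth}}$;
- $\Phi$ has distortion at most $\Pi^3$;
- $\psi([0,1]^d)$ has volume $\Pi^{-K}$.

Since $b\le M_i\le X$, the depth is at most $\kappa_d+1$, and $\Pi\le X^2$ throughout.

We now check the hypothesis of Lemma A.2. A chart of this bounded depth is specified by boundedly many discrete choices and real parameters, namely coefficients, widths, $b$, $\sigma$ and $\epsilon$. Because the problem is tame, all possible bad sets belong to one definable family that does not depend on $n$.

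If $E$ contained a closed cube of side $1/X$, Lemma A.1 would give a point of $E$ with
$$
V_{\psi,\sigma}\le g/n+Cg/(X^2n)<\epsilon,
$$
a contradiction. So $E$ lies within sup-distance $1/X$ of its boundary. By (O2) and (O3), $\operatorname{vol}(E)\le C/X\le b^{-\kappa_d}$, as required.

To count the charts, note that the sum of $M_i^{-(d+1)}$ over the children of any chart is at most $d/b\le1$. Hence $\sum\Pi^{-(d+1)}\le1$ at each depth, and there are at most $CX^{2d+2}$ charts in all.

Let $\Gamma$ be the union of the sets $\psi(\Omega\setminus E)$. Every point of $\Delta\setminus\Gamma$ lies in $\psi([0,1]^d)$ for a terminal chart. These sets have total volume at most $CX^{2d+2-K}$. An $\ell_1$ ball of radius $\zeta\le1$ centered in $\Delta$ meets $\Delta$ in volume at least $c\zeta^d$. So every point of $\Delta$ is within distance
$$
\zeta=CX^{(2d+2-K)/d}\le Cn^{-2-\xi}
$$
of a point of $\Gamma$.

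#### Step 5: The regularizer

Let $A=X^6$ and $R=(48A/\sigma)\sum_{\text{charts}}F_h^\Phi$. It is Lipschitz with constant
$$
L=CX^{2d+2}A^2/\sigma=CX^{2d+16}\sqrt n\le Cn^{1/2+\xi}.
$$
Take $q=\psi(z)\in\Gamma$ with $z\in\Omega\setminus E$. Write any $q'\in\Delta$ as $\psi(z')$ with $z'\in\mathbb R^d$, and put $t_l=|z'_l-z_l|$. By (6) and convexity,
$$
D_R(q',q)\ge\frac{48A}\sigma\sum_l\frac{h_l\min\{t_l^2,t_l\}}{24}\ge2A\sum_lh_l(t_l-\sigma)_+ .
$$
Let $z''$ be the coordinatewise projection of $z'$ onto $z+[-\sigma,\sigma]^d$. Since $\Phi^{-1}$ is $A$-Lipschitz, the right side is at least $(\psi(z')-\psi(z''))^\top v$ for every $v\in[-1,1]^N$. Thus $q'^\top v-D_R(q',q)\le\psi(z'')^\top v$. Because $z\notin E$, for each $x$ some action $a$ satisfies
$$
\Psi_R(q,\ell(a,x,y))\le\epsilon\quad\text{for all }y.\tag{7}
$$

It remains to pass from $\Gamma$ to all of $\Delta$. For $q\in\Gamma$, let $S(q)\in\mathbb R^N$ represent the tangent plane of $R$ at $q$, so that $q'^\top S(q)=R(q')-D_R(q',q)$ on $\Delta$. These vectors lie in a cube of side $CL$. Let $\mathcal K$ be their closed convex hull.

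Since $D_R(q',q)\le2L\|q'-q\|_1$, we have $R(q')\le\max_{S\in\mathcal K}q'^\top S+2L\zeta$ on $\Delta$. So (7) implies
$$
q'^\top\big(S(q)+\ell(a,x,y)\big)\le\max_{S\in\mathcal K}q'^\top S+\epsilon+2L\zeta\quad\text{for all }q'\in\Delta .
$$
By the minimax theorem on $\Delta\times\mathcal K$, some $S'\in\mathcal K$ satisfies $S'\ge S(q)+\ell(a,x,y)-(\epsilon+2L\zeta)\mathbf 1$.

Now $L\zeta\le Cn^{-3/2}$ and $g\ge1$. For large $n$, Lemma 2 therefore gives a regularizer with radius at most $Cn^{1/2+\xi}$ and leak at most $2g/n$. Lemma 1 yields (2). The final claim follows by taking $n=\lceil\tau^{2/(3-2\alpha)}\rceil$. ∎

### A.5 Proof of Theorem 4

**Lemma A.4.** *Let $B>W(\tau)$. Let $q:\mathcal Z\to\Delta$ and $\pi:\mathcal Z\to\mathbb R$ be continuous on a compact set $\mathcal Z$. Suppose that for every $S\in[0,B]^N$, a maximizer $z$ of $q(z)^\top S-\pi(z)$ admits points $z_\pm\in\mathcal Z$, a covariate $x$ and labels $y_\pm$ such that*
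$$
\tfrac12\sum_\pm q(z_\pm)=q(z),\qquad\tfrac12\sum_\pm\pi(z_\pm)\le\pi(z)+\mu,\qquad\inf_a\tfrac12\sum_\pm q(z_\pm)^\top\ell(a,x,y_\pm)\ge\nu .
$$
*Then $\nu\le\mu+B/\tau$.*

*Proof.* Let $H(S)=\max_z\{q(z)^\top S-\pi(z)\}$ and consider the vectors (5). Present the covariate associated with $S=Q_{t-1}$. For label $y_\pm$, bound $H(Q_t)$ from below using $z_\pm$, and average. One of the two labels gives $H(Q_t)\ge H(Q_{t-1})+\nu-\mu-B/\tau$. This can be repeated forever, while $H$ is bounded on $[0,B]^N$. ∎

We specify loss vectors through the affine function $q\mapsto q^\top\ell$. Both examples take values in $[-3,3]$, and dividing by three only rescales $G$ and $W$. Labels are $y=\pm1$. The losses are convex in the action, and the actions used in the upper bounds verify Assumption 1(2).

**Part 1.** Let $\beta=(2-2\alpha)/(1-2\alpha)>2$ and $\beta'=\beta/(\beta-1)$. For $q=(u,1-u)$ and an action $(b,c)\in[0,1]^2$, set
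$$
q^\top\ell=y(u-c)-bu+b^{\beta'}/\beta'.
$$
This problem is tame.

*Global error.* At weight $u$, the action $c=u$, $b=u^{\beta-1}$ gives value $-u^\beta/\beta$. The resulting affine function has slope at most 2 in absolute value. For $\delta\in(0,1]$, take $R=\phi(u)$ with
$$
\phi''(u)=2^{\beta+1}\beta\max\{u,\delta\}^{-\beta},\qquad\phi(1)=\phi'(1)=0 .
$$
Apply (4) with $\lambda=2\beta\max\{u,\delta\}^{-\beta}$. It gives $\Psi_R\le(\max\{u,\delta\}^\beta-u^\beta)/\beta\le\delta^\beta$. Also $\operatorname{osc}(R)=\int_0^1u\phi''(u)\,du=O(\delta^{2-\beta})$. With $\delta=n^{-1/(2\beta-2)}$, Lemma 1 gives $G(n)=O(n^\alpha)$.

*Local error.* Let $\delta=\tau^{-1/(2\beta-1)}$ with $\tau$ large. Use Lemma A.4 on $u\in[0,2\delta]$ with $\pi(u)=B(u-\delta)^2/\delta$. The slope of $q^\top S$ is at most $B$ in absolute value, so the maximizer satisfies $|u-\delta|\le\delta/2$.

Take $u_\pm=u\pm\theta$ and $y_\pm=\pm1$, where $\theta=2(2\delta)^\beta\le\delta/2$. By Young's inequality, the averaged loss is
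$$
\theta-bu+b^{\beta'}/\beta'\ge\theta-u^\beta/\beta\ge\theta/2 .
$$
Thus $\theta/2\le B\theta^2/\delta+B/\tau=O(B/\tau)$. So $B=\Omega(\tau^{(\beta-1)/(2\beta-1)})$, and $(\beta-1)/(2\beta-1)=1/(3-2\alpha)$.

**Part 2.** Write $q=(w,u,1-w-u)$. A covariate is a triple $(k,j,z)$ with $k\in\{8,16,32,\dots\}$, $j\in\{0,\dots,k\}$, $|z|\le2/k$ and $j/k+z\in[1/4,3/4]$. It determines the point of $\Delta$ with coordinates
$$
\bar w=j/k+z,\qquad\bar u=(z+2/k)/k .
$$
An action is $(p,c,b_1,b_2)$ with $p,c\in[0,1]$ and $|b_1|+|b_2|\le1$. Set
$$
q^\top\ell=y(pw-c)+b_1(w-\bar w)+b_2(u-\bar u)+(1-2p)k^{-6}.
$$

*Global error.* Let $\phi_k$ be the $C^1$ function that vanishes on $(-\infty,-1]$ and has second derivative $k^6$ within distance $3k^{-3}$ of $\{i/k:i=-2,\dots,k\}$, and zero elsewhere. Define
$$
R_k=k^4(w^2+u^2)+\phi_k(w-ku)+\tfrac12k^6(5/k-ku)_+^2 .
$$
Each term lies between $0$ and $O(k^4)$ on $\Delta$. Fix a weight $q$ and a covariate of scale $k$. Let $s=\max\{|w-\bar w|,|u-\bar u|\}$, and play $p=1$, $c=w$.

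- If $s\ge k^{-4}$, choose $(b_1,b_2)$ so that $q^\top\ell\le-s$. The gradient $(y+b_1,b_2)$ has norm at most 2. The first term of $R_k$ then gives $\Psi_{R_k}\le-s+k^{-4}\le0$.
- If $s<k^{-4}$, choose $b_1=b_2=0$. Then $w-ku$ is within $2k^{-3}$ of $(j-2)/k$, and $ku\le4/k+k^{-3}$. Split $w=(w-ku)+ku$ and apply (4) to the last two terms with $\lambda=k^6$. This gives $\Psi_{R_k}\le-k^{-6}+k^{-6}=0$.

Use $R=\sum_{k\le k_0}R_k$, and play the zero action at scales above $k_0$. Then $\operatorname{osc}(R)=O(k_0^4)$ and $\operatorname{leak}(R)\le k_0^{-6}$. Taking $k_0\asymp n^{1/10}$ gives $G(n)=O(n^{2/5})$.

*Local error.* Fix $k$. Apply Lemma A.4 to the admissible pairs $(j,z)$, with weight $(\bar w,\bar u,1-\bar w-\bar u)$ and
$$
\pi=64B\big((\bar w-\tfrac12)^2+z^2\big).
$$
Comparison with $(j,z)=(k/2,0)$ shows that a maximizer has $|\bar w-\frac12|\le\frac18$.

It also has $|z|\le1/k$. Otherwise, change $j$ so that $\bar w$ is unchanged and $|z|\le1/(2k)$. This lowers $q^\top S$ by at most $4B/k^2$ and lowers $\pi$ by at least $48B/k^2$, contradicting maximality.

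We may therefore take $z_\pm=z\pm2k^{-6}$ and $y_\pm=\pm1$, with covariate $(k,j,z)$. For every action, the averaged loss is $2pk^{-6}+(1-2p)k^{-6}=k^{-6}$. Hence
$$
k^{-6}\le512Bk^{-12}+B/\tau .
$$
Choosing $k^6\asymp\sqrt\tau$ gives $B=\Omega(\sqrt\tau)$. Theorem 2 gives the matching upper bound. ∎

### A.6 Proof of Corollary 1

**The prediction.** Fix $q$ and $x$. Write $z=y-p$, $b=p-\tilde p$ and $v=q_{\rm pred}$. The weighted multiaccuracy objectives sum to $wz$, where $w$ depends only on $(q,x)$ and $|w|+v\le1$.

Let $p$ maximize $wp-v(p-\tilde p)^2$ on $[0,1]$. For $v>0$, this is $\tilde p+w/(2v)$ clipped to $[0,1]$. Put $s=w-2vb$. Then $|s|\le2$, and optimality gives $sz\le0$. Since $\ell_{\rm pred}=-2bz-b^2$,
$$
q^\top\ell=-|sz|-vb^2,\qquad w^2z^2\le4|sz|+8vb^2,\qquad v\ell_{\rm pred}^2\le4vb^2 .
$$
Therefore $q^\top\ell+\frac1{12}(v\ell_{\rm pred}^2+w^2z^2)\le0$ for every $y$.

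**The regularizer.** We define linear forms $L_1,\dots,L_m:\Delta\to[-1,1]$ and numbers $z_j\in[-1,1]$.

- In the two-sided case, $L_j(q)=\sum_f(q_{f,+}-q_{f,-})f(x)$, evaluated at the $j$th nonzero value of $(f(x))_f$. Set $z_j=z$ for the value taken by the current covariate, and $z_j=0$ otherwise.
- In the one-sided case, $L_f(q)=q_f$ and $z_f=f(x)z$.

In both cases,
$$
q'^\top\ell=q'_{\rm pred}\ell_{\rm pred}+\sum_jL_j(q')z_j\ \text{ for all }q'\in\Delta,\qquad\sum_jL_j(q)^2z_j^2\le w^2z^2 .
$$
For $\delta\in(0,1]$, set
$$
R(q)=12(q_{\rm pred}+\delta^2)\log(q_{\rm pred}+\delta^2)+\sum_j\phi(L_j(q)),\qquad\phi''(t)=\frac{24}{\max\{|t|,\delta\}^2},\tag{8}
$$
with $\phi(1)=\phi'(1)=0$. Apply (3) with $\eta=1/12$, and (4) with $\lambda=6\max\{|L_j(q)|,\delta\}^{-2}$. This gives
$$
\Psi_R(q,\ell)\le q^\top\ell+\frac{(v+\delta^2)\ell_{\rm pred}^2+\sum_j(L_j(q)^2+\delta^2)z_j^2}{12}\le\frac{(m+1)\delta^2}{12}.
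$$
For a convex scalar function, $D_\phi(t',t)\le|t'-t|\,|\phi'(t')-\phi'(t)|$. Since $\int_{\mathbb R}\phi''=96/\delta$,
$$
\operatorname{rad}(R)\le192m/\delta+12\log(1+\delta^{-2}).
$$
With $\delta=\tau^{-1/3}$, Lemma 1 gives cumulative error $O(m\tau^{1/3})$.

In the one-sided case $L_j\in[0,1]$ and $\int_0^1t\phi''(t)\,dt=12+24\log(1/\delta)$. So $\operatorname{osc}(R)=O(m\log(e/\delta))$, and $\delta=n^{-1/2}$ gives $G(n)=O(m\log(en))$.

**The lower bound.** Let $\delta=\tau^{-1/3}$ with $\tau$ large, and use the covariate in the statement. Put weight $u\in[0,2\delta]$ on $f(x)(y-p)$ and weight $1-u$ on $\ell_{\rm pred}$. Apply Lemma A.4 with $\pi(u)=B(u-\delta)^2/\delta$. As in A.5, the maximizer has $|u-\delta|\le\delta/2$.

Take $u_\pm=u\pm\theta$ with $\theta=8\delta^2$, and labels $y_+=1$, $y_-=0$. For $p=\frac12+b$, the averaged loss is
$$
\theta/2-(u-\theta)b+(1-u)b^2\ge\theta/2-2\delta^2=2\delta^2 .
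$$
The same bound holds for randomized predictions by averaging. Hence $2\delta^2\le64B\delta^3+B/\tau$, which gives $B\ge\frac2{65}\tau^{1/3}$. ∎
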